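# Sample-point and balloon bandwidths for local linear regression with a jump across a smooth surface

Claude

*Autonomous unpublished manuscript*

**Abstract:** A variable bandwidth can be attached to each observation (a sample-point bandwidth) or to the point of estimation (a balloon bandwidth). We show that this choice changes the rate of convergence of local linear regression. The regression function has $d\ge2$ covariates and two pieces with Lipschitz gradients, separated by an unknown edge of known Hölder smoothness $\beta>1$. We assume a radial kernel of uniform or Epanechnikov type, a design density bounded above and below, and sub-Gaussian heteroscedastic errors. Squared error is integrated over an interior region.

A scalar sample-point bandwidth chosen by hold-out validation attains the minimax rate $n^{-4/(d+4)}+n^{-\beta/(\beta+d-1)}$, with no logarithmic factor, whenever $\beta\le2$ or $d\le4$. No scalar balloon bandwidth whose windows stay inside the design region improves on $n^{-1/d}$, even if it is chosen with knowledge of the regression function. The reason is that balls centred at the observations and nearly tangent to the edge produce paraboloidal smoothing windows.

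**Keywords:** balloon estimator; heteroscedasticity; jump regression; local linear regression; minimax rate; sample-point estimator.

## 1 Introduction

Ye, Hyndman and Li (2006), extending Fan and Gijbels (1992), study a multivariate local linear estimator in which the observation at $X_i$ carries its own scalar bandwidth $h_n\alpha(X_i)$. The leading bias and variance at $x$ depend on $\alpha$ only through $\alpha(x)$. To this order, they might equally have given every observation the bandwidth $h_n\alpha(x)$. We ask whether the two choices remain equivalent when the regression surface has a jump. As in density estimation (Terrell and Scott, 1992), we call them sample-point and balloon bandwidths.

Scalar variable bandwidths are usually regarded as inadequate near an edge. The closest result we know is Theorem 4.3 of Arias-Castro, Salmon and Willett (2012). They let an oracle cap the balloon bandwidth at the distance to a Lipschitz edge, and find that with $n$ observations and a fixed noise level the edge contributes $n^{-1/d}$ to the risk. For twice differentiable edges the minimax rate is the much smaller $n^{-2/(d+1)}$ (Korostelev and Tsybakov, 1993). Smoothers designed to close this gap build in directional or one-sided shapes. Examples are wedgelets (Donoho, 1999), curvelets (Candès and Donoho, 2004), adaptive windows (Polzehl and Spokoiny, 2003) and anisotropic neighbourhoods (Maleki, Narayan and Baraniuk, 2013). In interpolation, Kuruc et al. (2026) shrink the radial kernels of nodes near a jump and bound the width of the blurred zone.

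Our approach is to switch off the observations nearest the edge, much as Kuruc et al. do, and to *enlarge* the bandwidths of more distant observations until their kernels almost touch it. Describing a region by its inscribed balls is an old idea (Blum, 1967). Its statistical consequence here is that the observations which reach a point near the edge fill a long, correctly oriented paraboloid, although every kernel is round.

We prove that this gives the minimax rate in every dimension for edges of smoothness $1<\beta\le2$, and for every $\beta>1$ when $d\le4$. The rate itself is classical. What is new is that a scalar variable bandwidth attains it, and can do so only if it is attached to the observations rather than to the point of estimation. For $d=3,4$ and $\beta>2$, the estimator also beats every balloon estimator with a nonrandom bandwidth *matrix*, even one designed with knowledge of the edge.

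## 2 Local linear regression near a jump

Let $d\ge2$, and let $D$ and $D_2$ be the open balls of radii 1 and 2 about the origin of $\mathbb R^d$. Fix $\beta>1$ and a large constant $A$. The observations are independent copies of $(X,Y)$, where
$$Y=m(X)+u,\qquad \mathrm E(e^{\lambda u}\mid X)\le e^{A^2\lambda^2/2}\quad(\lambda\in\mathbb R).$$
Thus $\mathrm E(u\mid X)=0$, and the conditional variance $\sigma^2(x)\le A^2$ need not be continuous. The density $f$ of $X$ vanishes outside $D_2$ and lies between $A^{-1}$ and $A$ on $D_2$.

The regression function is
$$m=m_+1_{\{g>0\}}+m_-1_{\{g\le0\}},\tag{1}$$
where $|m_\pm|\le1$ and $\nabla m_\pm$ is $A$-Lipschitz on $D_2$. The function $g$ belongs to the class $\mathcal G_\beta$ defined by
$$\|\nabla g\|_{C^{\beta-1}(\mathbb R^d)}\le A,\qquad |g|+|\nabla g|\ge1\ \text{ on }\mathbb R^d.$$
For integer $\beta$, the derivatives of $g$ of order $\beta-1$ are only required to be Lipschitz. The edge is $\Gamma=\{g=0\}$, and $\delta(z)$ denotes the distance from $z$ to $\Gamma$.

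The kernel is $K(v)=k(|v|)$, where $k$ is nonincreasing, right-continuous and zero on $[1,\infty)$. We assume that $K(v)\asymp(1-|v|^2)^\gamma$ on $|v|<1$ for some $\gamma\ge0$. This covers the radial uniform, Epanechnikov, biweight and tricube kernels.

For a measurable bandwidth function $b:\mathbb R^d\to[0,1]$, put
$$w_x(z)=b(z)^{-d}K\big((z-x)/b(z)\big),$$
with $w_x(z)=0$ if $b(z)=0$. The sample-point estimator is
$$\hat m_b(x)=e_1^T(\boldsymbol X_x^T\boldsymbol W_x\boldsymbol X_x)^{-1}\boldsymbol X_x^T\boldsymbol W_x\boldsymbol Y,\tag{2}$$
where $\boldsymbol X_x$ has rows $(1,(X_i-x)^T)$, $i\le n$, and $\boldsymbol W_x=\mathrm{diag}(w_x(X_i))$. With $b=h_n\alpha$ this is the estimator of Ye et al. (2006), normalized as in their proofs.

Every local linear estimate in this paper is truncated to $[-1,1]$, and is set to zero if its matrix is singular. Zero bandwidths are only a convenience: replacing them by $1/n$ alters (2) on a set of volume $O(n^{1-d})$.

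Define
$$R(\hat m)=\mathrm E\int_D(\hat m-m)^2dx,\qquad \psi_n=\max\big\{n^{-4/(d+4)},\,n^{-\beta/(\beta+d-1)}\big\}.$$
Positive constants $c,C$ depend only on $d,\beta,A$ and $K$, and $n$ is always sufficiently large. All proofs are in the Appendix.

**Theorem 1** *Suppose that $1<\beta\le2$, or that $\beta>2$ and $d\le4$. Let $\hat b$ be the bandwidth function selected in Section 3.3 with $n$ further observations. Then, uniformly over the model,*
$$R(\hat m_{\hat b})\le C\psi_n .$$

No estimator based on $2n$ observations has a smaller worst-case order. The two terms of $\psi_n$ are the lower bounds for smooth regression (Stone, 1982) and for boundary fragments (Korostelev and Tsybakov, 1993). In our class the second follows from Assouad's lemma with Gaussian errors: perturb the edge $z_1=0$ by disjoint bumps of width $s=n^{-1/(\beta+d-1)}$ and height $cs^\beta$, each of which has volume of order $1/n$.

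## 3 Using the edge to choose the bandwidth

Suppose that the edge is the hyperplane $z_1=0$ and that $b(z)=\delta(z)$. An observation at $z=(a,y)$ has positive weight at $x=(t,0)$, $t>0$, exactly when
$$|y|^2<2at-t^2 .$$
This is a paraboloid whose focus is $x$ and whose directrix is the edge. Its part at depth of order $\ell\ge t$ has volume of order $\ell^{(d+1)/2}t^{(d-1)/2}$. A ball centred at $x$ that avoids the edge has volume only $O(t^d)$.

### 3.1 Dimensions two to four

In low dimensions one layer of tangent balls is enough. Let $h_n=n^{-1/(d+4)}$, and let $\alpha$ be any measurable function with $A^{-1}\le\alpha\le A$. Put $\ell=Ah_n$ if $d\le3$ and $\ell=Ah_n^{4/5}$ if $d=4$, and define
$$b(z)=\begin{cases}0,&\delta(z)<\ell,\\ \delta(z),&\ell\le\delta(z)<8\ell,\\ h_n\alpha(z),&\delta(z)\ge8\ell.\end{cases}\tag{3}$$
As a benchmark, let $M_\pm(x)$ be the mean squared error at $x$ of the estimator with bandwidth $h_n\alpha$, applied to the jump-free responses $m_\pm(X_i)+u_i$.

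**Theorem 2** *Let $\beta\ge2$ and $d\le4$, and let $b$ be given by (3). Then $R(\hat m_b)\le Ch_n^4$. If $d\le3$, then moreover*
$$R(\hat m_b)=\int_{D\cap\{g>0\}}M_+\,dx+\int_{D\cap\{g\le0\}}M_-\,dx+O(h_n^5\log n).$$

In two and three dimensions, therefore, a known edge costs nothing at order $h_n^4$. In particular, any gain at that order from adapting $\alpha$ to the heteroscedasticity, as Ye et al. propose, is retained.

### 3.2 Arbitrary dimension

Call a $C^1$ function $g$ *$\rho$-regular* if:

1. the set $\{z\in D_2:\delta(z)\le t\}$ has volume at most $C_0t$ for all $t>0$; and
2. at each $p\in\Gamma$ we have $\nabla g(p)\ne0$, and $\pm g>0$ on the open ball of radius $\rho$ centred at $p\pm\rho\nabla g(p)/|\nabla g(p)|$.

The constants $C_0$ and $c_0\le1$ used here and below are fixed in Lemma 1. For $1<\beta\le2$ put
$$s=\psi_n^{1/\beta},\quad h=\psi_n^{1/4},\quad \rho=c_0s^{2-\beta},\quad r=\rho/10,\quad \varepsilon(t)=\min\{1/2,(h/t)^4\}.$$
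Writing $\langle\cdot\rangle$ for the fractional part, define
$$b(z)=\begin{cases}0,&\delta(z)<2s,\\ \sqrt{\delta(z)^2-s^2},&2s\le\delta(z)\le r\ \text{ and }\ \langle n^2z_1\rangle<\varepsilon(\delta(z)),\\ \min\{h,\delta(z)/2\},&\text{otherwise.}\end{cases}\tag{4}$$
We call points in the second case *long* and points in the third case *short*.

The fractional part makes a proportion $\varepsilon(\delta)$ of the points long, few enough to keep their bias small. The kernel of a long point stops about $s^2/(2\delta)$ before the edge. Hence the closer $x$ is to the edge, the deeper are the observations that reach it.

**Theorem 3** *Let $d\ge2$ and $1<\beta\le2$. Suppose that (1) holds with a $\rho$-regular function $g$, not necessarily in $\mathcal G_\beta$, and let $b$ be given by (4). Then $R(\hat m_b)\le C\psi_n$.*

### 3.3 An unknown edge

Lemma 1 constructs a finite set $\mathcal N$ of candidates for $g$, depending only on $n,d,\beta$ and $A$. For each candidate, form the bandwidth (4) if $\beta\le2$, or the bandwidth (3) with $\alpha=1$ if $\beta>2$. Compute (2) from the first $n$ observations, and let $\hat b$ minimize
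$$\sum_{i=n+1}^{2n}1_D(X_i)\{Y_i-\hat m_b(X_i)\}^2 .$$
Minimization over a net of edges is a standard device (Mammen and Tsybakov, 1995). No lower bound on the size of the jump is needed.

## 4 Comparison with balloon bandwidths

For an invertible matrix $H$ with operator norm at most 1, let $\check m(x;H)$ be the local linear estimate with weights $K(H^{-1}(X_i-x))$. The norm bound keeps the window inside $D_2$, as does the bound $b\le1$ above.

**Theorem 4** *Let $X$ be uniform on $D_2$, and let $u\sim N(0,\sigma^2)$ be independent of $X$, with $\sigma\ge0$ fixed. The following hold with $c>0$ depending on $d$, $K$ and $\sigma$.*

1. *If $m=1_{\{z_1>0\}}$, then every measurable choice of $\hat h(x)\in(0,1]$, which may depend on the data and on $m$, satisfies*
$$R\big(\check m(\cdot\,;\hat h(\cdot)I)\big)\ge cn^{-1/d}.$$
2. *If $m=1_{\{|z|<1/2\}}$, then every nonrandom measurable matrix function $H(x)$ as above satisfies*
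$$R\big(\check m(\cdot\,;H(\cdot))\big)\ge cn^{-2/(d+1)}.$$

For large $A$ both regression functions belong to our model. We have $\psi_n=o(n^{-1/d})$ for every $\beta>1$, and $\psi_n=o(n^{-2/(d+1)})$ when $d\ge3$ and $\beta>2$. Table 1 gives the exponents in low dimensions.

**Table 1:** *Exponents $e$ in the worst-case risk $n^{-e}$. Larger is better.*

| Bandwidth | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|
| Scalar balloon, any oracle | $\le1/2$ | $\le1/3$ | $\le1/4$ |
| Nonrandom matrix balloon, known edge | $\le2/3$ | $\le1/2$ | $\le2/5$ |
| Scalar sample-point, unknown edge, $\beta=2$ | $2/3$ | $1/2$ | $2/5$ |
| Scalar sample-point, unknown edge, $\beta\ge3$ | $2/3$ | $4/7$ | $1/2$ |

## 5 Summary

Near a smooth edge, sample-point and balloon bandwidths are not interchangeable. In our model a scalar sample-point bandwidth is minimax in rate if $\beta\le2$ or $d\le4$, and a scalar balloon bandwidth never is.

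These results describe what the estimator (2) is capable of. The selector needs $\beta$ and $A$ and searches a very large set, so it is not a practical algorithm. When $d\ge5$ and $\beta>2$, the case $\beta=2$ still gives the rate $n^{-2/(d+1)}$, but we have not determined the best rate available to (2).

## Appendix: Proofs

We write $\psi=\psi_n$, $|U|$ for the volume of a set $U$, $B(x,t)$ for an open ball, and $\mathrm{MSE}(x)=\mathrm E\{\hat m_b(x)-m(x)\}^2\le4$. If $g$ is $\rho$-regular, the volume condition gives
$$\int_DF(\delta(x))\,dx\le C_0\int_0^\infty F(t)\,dt\quad\text{for every nonincreasing }F\ge0.\tag{5}$$
We need three lemmas. The first supplies the candidate edges.

**Lemma 1** *There are constants $c_0\le1$ and $C_0$ with the following properties.*

1. *If $\beta\ge2$, every $g\in\mathcal G_\beta$ is $c_0$-regular.*
2. *Let $s=\psi^{1/\beta}$. There is a set $\mathcal N$ of $c_0s^{(2-\beta)_+}$-regular functions, contained in $\mathcal G_\beta$ if $\beta\ge2$, with $\log\#\mathcal N\le Cn\psi$. For every $g\in\mathcal G_\beta$, some $\tilde g\in\mathcal N$, with distance function $\tilde\delta$, satisfies*
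$$D_2\cap\big(\{g>0\}\,\triangle\,\{\tilde g>0\}\big)\subset\{\tilde\delta\le C\psi\}.\tag{6}$$

*Proof.* First let $g$ satisfy the Hölder bound of $\mathcal G_\beta$ and the weaker condition $|g|+|\nabla g|\ge1/2$. If $|g(z)|\le1/4$, then some partial derivative has constant sign and modulus at least $1/(8\sqrt d)$ on a ball of fixed radius about $z$. Moving along that coordinate shows that
$$\delta(z)\le C|g(z)|\quad\text{whenever }|g(z)|\le c.\tag{7}$$
Cover $D_2$ by a fixed grid of sufficiently small cubes. Fubini's theorem in each cube gives $|D_2\cap\{|g|\le t\}|\le Ct$. Since $|g|\le C\delta$, the volume condition follows.

Suppose also that $\nabla g$ is $\Lambda$-Lipschitz. For $p\in\Gamma$, let $\nu=\nabla g(p)/|\nabla g(p)|$. If $|v|^2<2\rho\,\nu^Tv$ and $\rho\le1/(2\Lambda)$, then
$$g(p+v)\ge\tfrac12\nu^Tv-\tfrac12\Lambda|v|^2>0 .$$
The other side is symmetric, so $g$ is $\rho$-regular. This proves part 1.

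For part 2, take $g\in\mathcal G_\beta$. On each cube of the grid, either $g$ has constant sign, or the implicit function theorem represents $\{g>0\}$ as one side of a graph over a coordinate face. The graph consists of zeros of $g$, and its defining function has $C^\beta$ norm at most $C$. Such functions of $d-1$ variables have a $\psi$-net in the supremum norm whose log-cardinality is at most $C\psi^{-(d-1)/\beta}\le Cn\psi$ (Kolmogorov and Tikhomirov, 1961).

Classify $g$ by recording, for each cube, its sign or else the face, the side and a nearest net element. Choose a representative $g'\in\mathcal G_\beta$ from each nonempty class. If $g'$ represents $g$, every point of $D_2\cap(\{g>0\}\triangle\{g'>0\})$ is within $2\psi$ of a zero of $g'$. For $\beta\ge2$ we take $\tilde g=g'$.

For $\beta<2$, let $\tilde g$ be the convolution of $g'$ with a smooth, even, compactly supported density at scale $s$. Then $\tilde g$ obeys the same Hölder bound, and
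$$|\tilde g-g'|\le C\psi,\qquad|\nabla\tilde g-\nabla g'|\le Cs^{\beta-1},\qquad\|\nabla^2\tilde g\|\le Cs^{\beta-2}.$$
By the first two paragraphs, $\tilde g$ is $c_0s^{2-\beta}$-regular. On the left side of (6) we have $|\tilde g|\le C\psi$, so (7) gives (6). ∎

The second lemma shows that the paraboloid survives curvature of the edge.

**Lemma 2** *Let $g$ be $\rho$-regular and $0<t=\delta(x)<\rho$. Let $p\in\Gamma$ be nearest to $x$, put $\nu=(x-p)/t$, and write $z=p+a\nu+y$ with $y\perp\nu$. If $g(z)g(x)>0$ and $|z-p|\le\rho/2$, then*
$$2at-t^2-2|y|^2\ \le\ \delta(z)^2-|z-x|^2\ \le\ 2at-t^2-\tfrac23|y|^2.\tag{8}$$

*Proof.* The vector $\nu$ is normal to $\Gamma$ at $p$. Put $v=z-p$, $\delta=\delta(z)\le|v|$ and $Q=|v|^2-\delta^2$.

The ball $B(p+\rho\nu,\rho)$ contains $x$ and misses $\Gamma$, so $|v-\rho\nu|\ge\rho-\delta$. The function $g$ has opposite signs on $B(z,\delta)$ and $B(p-\rho\nu,\rho)$, so $|v+\rho\nu|\ge\rho+\delta$. Squaring these inequalities gives $|a-\delta|\le Q/(2\rho)$. Hence
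$$\big||y|^2-Q\big|=|\delta^2-a^2|\le Q|v|/\rho\le Q/2,$$
and so $\frac23|y|^2\le Q\le2|y|^2$. Finally, $\delta^2-|z-x|^2=2at-t^2-Q$. ∎

For an interval $J\subset[0,1)$ of length $|J|>0$, let $S_J=\{z:\langle n^2z_1\rangle\in J\}$. Counting periods on lines parallel to the first axis gives
$$\big||U\cap S_J|-|J||U|\big|\le C|J|n^{-2}\quad\text{for convex }U\subset D_2.\tag{9}$$
In particular, $|U\cap S_J|\asymp|J||U|$ if $|U|\ge c/n$.

**Lemma 3** *Suppose that $b\le\delta$, and fix $x\in D$. Let $U\subset D_2$ be a convex body such that $|q(x)|\le C\max_U|q|$ for all affine functions $q$. Suppose that $w_x\ge w_*$ on $U\cap S_J$ and $w_x\le w^*$ everywhere, where $0<w_*\le w^*$. Then*
$$\mathrm{MSE}(x)\le\frac{C}{w_*|J||U|}\left(\int w_x(z)b(z)^4dz+\frac{w^*}{n}\right).\tag{10}$$

The condition on $U$ holds for a ball if $x$ is within a bounded number of radii of its centre. It holds for a cylinder if $x$ is on its axis and within one length of it. We use only these two cases.

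*Proof.* Put $N=n|J||U|$ and $V=U\cap S_J$. We may assume $N\ge1$, since otherwise (10) is trivial.

Given an affine $q$, shrink $U$ by the factor $1/4$ towards a maximizer of $|q|$. On the resulting convex set, $|q|\ge\frac12\max_U|q|$. Thus (9) gives
$$\int_Vq^2f\ge c|J||U|\max_Uq^2 .$$
The members of an orthonormal basis of affine functions in $L^2(V,f)$ therefore have squares at most $C/(|J||U|)$ on $U$. The entries of their empirical Gram matrix over $V$ have variance at most $C/N$. By Chebyshev's inequality, outside a design event of probability at most $C/N$,
$$\sum_iw_iq(X_i)^2\ge cw_*N\max_Uq^2\quad\text{for all affine }q,$$
where $w_i=w_x(X_i)$. When this holds, the matrix in (2) is nonsingular and
$$\Lambda_x:=e_1^T(\boldsymbol X_x^T\boldsymbol W_x\boldsymbol X_x)^{-1}e_1=\sup_{q\neq0}\frac{q(x)^2}{\sum_iw_iq(X_i)^2}\le\frac{C}{w_*N}.$$

The untruncated estimate is $\sum l_iY_i$, summed over $w_i>0$. The coefficients $l_i$ reproduce affine functions and satisfy $\sum l_i^2/w_i=\Lambda_x$. Since $b\le\delta$, every such $X_i$ is on the same side of the edge as $x$. Hence $m(X_i)$ differs from the tangent plane of $m$ at $x$ by at most $Ab(X_i)^2$.

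By the Cauchy–Schwarz inequality, the squared conditional bias is at most $A^2\Lambda_x\sum w_ib(X_i)^4$. The conditional variance is at most $A^2\sum l_i^2\le A^2\Lambda_xw^*$. Truncation does not increase the error. Taking expectations, and adding $C/N$ for the exceptional event, gives (10). ∎

### Proof of Theorem 2

Put $t=\delta(x)$, and use $J=[0,1)$ in Lemma 3. The bandwidth (3) satisfies $b\le\min(\delta,8\ell)$, $w_x\le Ch_n^{-d}$ and $\int w_x\le C$. By Lemma 1, $g$ is $c_0$-regular. We use the coordinates of Lemma 2.

*Case $0<t\le\ell$.* Let $U=\{2\ell\le a\le4\ell,\ |y|^2\le\ell t\}$, which lies in $B(p+c_0\nu,c_0)$. On $U$, (8) gives $\delta(z)^2-|z-x|^2\ge\ell t$, and so $\ell\le|z-x|<\delta(z)\le5\ell$. Hence $w_x\ge w_*:=c\ell^{-d}(t/\ell)^\gamma$ on $U$.

Conversely, suppose $w_x(z)>0$. Then $z$ falls in the middle case of (3), because a point in the third case would force $t>7\ell$. Thus $|z-p|\le9\ell$, and (8) gives
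$$0<b(z)^2-|z-x|^2\le2at-\tfrac23|y|^2 .$$
It follows that $w_x\le Cw_*$, and that $w_x$ is supported in a cylinder of volume $C|U|$. Lemma 3 yields
$$\mathrm{MSE}(x)\le C\ell^4+C\min\big\{1,\ n^{-1}\ell^{-(d+1)/2}t^{-(d-1)/2}\big\}.$$

*Case $\ell<t\le9\ell$.* Let $U$ be the closed ball of radius $\ell/4$ about $p+7\ell\nu$, a point at distance $7\ell$ from $\Gamma$. On $U$ we have $b=\delta\in[27\ell/4,29\ell/4]$ and $|z-x|\le25\ell/4$. We can take $w_*|U|\ge c$, so
$$\mathrm{MSE}(x)\le C(\ell^4+n^{-1}h_n^{-d})\le C\ell^4.$$

*Case $t>9\ell$.* The closed ball of radius $h_n/(2A)$ about $x$ gives $w_*|U|\ge c$, and again $\mathrm{MSE}(x)\le C\ell^4$. The same ball, used with the bandwidth $h_n\alpha$ and no edge, gives $M_\pm\le Ch_n^4$ throughout $D$.

If $t\ge16\ell$, no point with $\delta(z)<8\ell$ reaches $x$ under either (3) or $h_n\alpha$. The two sets of weights then coincide and involve only one side of the edge. So $\mathrm{MSE}(x)=M_\pm(x)$, with the sign of $g(x)$.

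By (5), the difference between $R(\hat m_b)$ and the sum of the two integrals in the theorem is at most
$$C\ell^5+C\int_0^\ell\min\big\{1,\ n^{-1}\ell^{-(d+1)/2}t^{-(d-1)/2}\big\}dt$$
in absolute value. For $d=2,3,4$ the last integral is at most a constant times
$$(n\ell)^{-1}\asymp h_n^5,\qquad (n\ell^2)^{-1}\log n\asymp h_n^5\log n,\qquad (n\ell^{5/2})^{-2/3}\asymp h_n^4,$$
respectively. Also $\ell^5\asymp h_n^5$ for $d\le3$, and $\ell^5\asymp h_n^4$ for $d=4$. ∎

### Proof of Theorem 3

Since $\beta\le2\le d$, we have $\psi=n^{-\beta/(\beta+d-1)}$ and
$$h^4=\psi=\frac1{ns^{d-1}},\qquad \frac1{nh^d}\le\psi,\qquad \frac{s^2}{r}\asymp\psi,\qquad s=o(\min\{h,r\}).\tag{11}$$
Also $s^d\ge1/n$, so the error in (9) is negligible for every convex set used below. Note that $b\le\delta$, and put $t=\delta(x)$.

*Case $t\ge4s$.* Let $\eta=\min(h,t)$, let $U$ be the closed ball of radius $\eta/8$ about $x$, and let $J=[1/2,1)$. The points of $U\cap S_J$ are short, with $7\eta/16\le b\le\eta$. We can therefore take $w_*=c\eta^{-d}$. If $w_x(z)>0$, then $\delta(z)>t/2$, and so $b(z)\ge\eta/4$. We can therefore take $w^*=C\eta^{-d}$.

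A short point that reaches $x$ has $\delta(z)<2t$ and lies in $B(x,\eta)$. Such points contribute at most $C\psi$ to $\int w_xb^4$.

Long points that reach $x$ and have $\delta(z)\in[\ell,2\ell)$ lie in $B(x,2\ell)\cap S_{[0,\varepsilon(\ell))}$. By (9) they contribute at most $C\varepsilon(\ell)\ell^4\le C\psi$. Summing over $\ell=2^jt/2\le r$, $j\ge0$, and applying Lemma 3, we obtain
$$\mathrm{MSE}(x)\le C\psi\{1+\log_+(1/t)\}+\frac C{nh^d}+\frac C{nt^d}.$$
By (5) and (11), the integral over $D\cap\{\delta\ge4s\}$ is at most $C\psi$.

*Case $t_0\le t<4s$, where $t_0=128s^2/r$.* Put $L=32s^2/t$, so that $2t<8s<L\le r/4$. In the coordinates of Lemma 2 take
$$U=\{L\le a\le2L,\ |y|\le s\},\qquad J=[0,\varepsilon(3L)).$$
On $U$ we have $|z-p|\le3L$, and so $U\subset B(p+\rho\nu,\rho)$. By (8),
$$\delta(z)^2-s^2-|z-x|^2\ge2Lt-t^2-3s^2\ge45s^2 .$$
Hence $4s<L/2\le|z-x|<\delta(z)\le3L\le r$ on $U$, and every point of $U\cap S_J$ is long. Since $s^2/L^2=t/(32L)$, we can take
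$$w_*=cL^{-d}(t/L)^\gamma .$$

Now let $z$ be any point with $w_x(z)>0$, and write $\delta=\delta(z)\ge2s$. If $z$ is short, then $\delta<2t<8s$ and $b(z)=\delta/2\le h$. Whether $z$ is short or long,
$$\delta\le r,\qquad \delta^2/4\le b(z)^2\le\delta^2-s^2,\qquad|z-p|\le\delta+t\le3\delta\le\rho/2 .$$
So (8) applies and gives
$$0<b(z)^2-|z-x|^2\le2at-s^2-\tfrac23|y|^2 .$$
Consequently
$$0<a\le3\delta,\qquad \delta>L/192,\qquad |y|^2\le9\delta t,\qquad 1-|z-x|^2/b(z)^2\le24t/\delta.$$
It follows that $w_x(z)\le Cw_*(L/\delta)^d$, and we can take $w^*=Cw_*$.

Let $\ell=2^jL/192\le r$, $j\ge0$. The points that reach $x$ and have $\delta\in[\ell,2\ell)$ lie in the cylinder $\{0\le a\le6\ell,\ |y|^2\le18\ell t\}$, whose volume is of order $|U|(\ell/L)^{(d+1)/2}$. The short ones have $b^4\le\psi$. The long ones have $b^4\le16\ell^4$, and by (9) they occupy a fraction at most $C\varepsilon(\ell)\le C\psi/\ell^4$ of the cylinder. Therefore
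$$\int w_xb^4\le C\psi w_*|U|\sum_\ell(L/\ell)^{(d-1)/2}\le C\psi w_*|U| .$$

We have $n|U|\asymp L/\psi$, $1/|J|\le C(1+L^4/\psi)$ and $L=rt_0/(4t)\le1$. Lemma 3 now gives
$$\mathrm{MSE}(x)\le C\Big(1+\frac{L^4}\psi\Big)\Big(\psi+\frac\psi L\Big)\le C\Big(\frac\psi L+L^3\Big)\le C\Big(\frac\psi s+\Big(\frac{t_0}t\Big)^3\Big).$$

*Case $t<t_0$.* Here we use $\mathrm{MSE}(x)\le4$.

By (5), the last two cases together contribute at most $C(\psi+t_0)\le C\psi$ to the risk. ∎

### Proof of Theorem 1

Choose $\tilde g\in\mathcal N$ as in (6). Let $\tilde b$ be its bandwidth, and let $\tilde m$ be (1) with $\tilde g$ in place of $g$. Then $\int_D(m-\tilde m)^2\le C\psi$.

We have $\psi=o(s)$ in (4) and $\psi=o(\ell)$ in (3). So $\tilde b$ vanishes at every point of $D_2$ where $m\ne\tilde m$, and $\hat m_{\tilde b}$ is unchanged if each $Y_i$ is replaced by $\tilde m(X_i)+u_i$. Theorem 2 or 3, applied to $\tilde m$, now gives
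$$R(\hat m_{\tilde b})\le C\psi.\tag{12}$$

What remains is a standard hold-out argument (compare Györfi et al., 2002, Chapter 7). Condition on the first $n$ observations. Put $\Delta_b=(\hat m_b-m)1_D$, and let $\|\cdot\|$ be the norm of $L^2(f)$. The selector minimizes
$$Z_b=\frac1n\sum_{i=n+1}^{2n}\{\Delta_b(X_i)^2-2u_i\Delta_b(X_i)\},$$
which has mean $\|\Delta_b\|^2$. Take $\lambda=1/(4A^2)$. Since $|\Delta_b|\le2$,
$$\mathrm E\,e^{-\lambda\{\Delta_b(X)^2-2u\Delta_b(X)\}}\le\mathrm E\,e^{-\lambda\Delta_b(X)^2/2}\le e^{-\lambda\|\Delta_b\|^2/4}.$$
By independence and Jensen's inequality,
$$\mathrm E\max_b\big(\|\Delta_b\|^2/4-Z_b\big)\le\frac{\log\#\mathcal N}{n\lambda}.$$
Because $Z_{\hat b}\le Z_{\tilde b}$, this gives
$$\mathrm E\|\Delta_{\hat b}\|^2\le4\|\Delta_{\tilde b}\|^2+16A^2n^{-1}\log\#\mathcal N .$$
Take expectations over the first sample, and use (12), Lemma 1 and the bounds on $f$. ∎

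### Proof of Theorem 4(1)

Fix $x\in D$ with $0<x_1\le n^{-1/d}$, so that $m(x)=1$. These points have volume of order $n^{-1/d}$. It therefore suffices to show that, with probability at least $c$, we have $\check m(x;hI)\le1-c$ simultaneously for all $h\in(0,1]$.

Put $h_0=Tn^{-1/d}$, where $T\ge2$ is a constant chosen below. The set $F=B(x,h_0)\cap\{z_1>0\}$ contains no design point with probability at least $e^{-CT^d}$. Condition on this event. The $X_i$ are then independent and uniform on $D_2\setminus F$.

*The population fit.* For $h\in[h_0,1]$ put $v=(z-x)/h$. Let $\mu$ be the measure $K(v)\,dv$ with the image of $F$ removed. Let $\mu_j^-$ and $\mu_j^+$ be the integrals of $v_1^j$ with respect to $\mu$ over $\{m=0\}$ and $\{m=1\}$.

By symmetry in $v_2,\dots,v_d$, the least squares affine approximation to $1-m$ in $L^2(\mu)$ has intercept
$$\frac{(\mu_2^-+\mu_2^+)\mu_0^--(\mu_1^-+\mu_1^+)\mu_1^-}{(\mu_0^-+\mu_0^+)(\mu_2^-+\mu_2^+)-(\mu_1^-+\mu_1^+)^2}.$$
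Clearly $\mu_1^-\le0$. Also $\mu_1^+\ge0$, because it is an integral over $\{v_1>-x_1/h,\ |v|\ge h_0/h\}$, and the part with $|v_1|<x_1/h$ cancels. So the numerator is at least $\mu_0^-\mu_2^--(\mu_1^-)^2$.

The set $\{m=0\}$ contains the fixed cap $\{v_1\le-1/2,\ |v|<1\}$. This bounds from below both the numerator and the smallest eigenvalue of the moment matrix of $\mu$. All moments of $\mu$ are bounded above. Hence the population intercept for $m$ is at most $1-2c_1$, where $c_1\in(0,1)$ does not depend on $h$ or $T$.

*Uniform convergence.* For the moment, replace the errors of the points in $B(x,h_0)$ by zero. The entries of the normal equations have the form
$$(nh^d)^{-1}\sum_iK(v_i)\pi(v_i)\xi_i,$$
where $v_i=(X_i-x)/h$, $\pi$ is a monomial of degree at most two, and $\xi_i$ is 1 or the modified response.

The kernel is a mixture of indicators of concentric balls. So, for $h\in[h',2h']$, the deviation of such an entry from its mean is at most $C/(nh'^d)$ times the largest modulus, over $\theta\le2h'$, of the centred version of
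$$\sum_i\pi\big((X_i-x)/h'\big)\,\xi_i\,1\{|X_i-x|<\theta\}.$$
Symmetrize, order the points by their distance from $x$, and apply Doob's inequality. This shows that the largest modulus has mean at most $C(nh'^d)^{1/2}$. Summing over $h'=2^jh_0$, the largest deviation over $h\in[h_0,1]$ has mean at most $CT^{-d/2}$.

Fix $T$ large. Then, with conditional probability at least $3/4$, all these normalized matrices have uniformly bounded inverses and all the intercepts are at most $1-c_1$. For $h<h_0$ every modified response in the window is zero, and so is the estimate.

*Restoring the errors.* There is a constant $N_0$ such that, with conditional probability at least $3/4$:

- the ball $B(x,h_0)$ contains at most $N_0$ design points; and
- any $d+1$ of them span a simplex of volume at least $h_0^d/N_0$.

Both follow from Markov's inequality. Indeed, the expected number of points is $O(T^d)$, and the expected number of offending simplices tends to zero as $N_0\to\infty$, uniformly in $n$ and $x$.

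Suppose that both events of probability $3/4$ occur, and let $u^*$ be the largest absolute error in $B(x,h_0)$. For $h\ge h_0$, restoring these errors changes the intercept by at most $Cu^*$. For $h<h_0$, the Cauchy–Binet formula expresses a nonsingular weighted least squares fit as a convex combination of affine interpolants through $d+1$ of the points. Its value at $x$ is therefore at most $Cu^*$.

The at most $N_0$ restored errors are independent of the design and of the other errors. So $Cu^*\le c_1/2$ with conditional probability at least $c$, and then $\check m(x;hI)\le1-c_1/2$ for all $h$. ∎

### Proof of Theorem 4(2)

Fix $x$ with $0<1/2-|x|\le n^{-2/(d+1)}$, so that $m(x)=1$. The hyperplane through $x$ perpendicular to $x$ cuts from $B(0,1/2)$ a cap of volume at most $C/n$. Let $W=x+H(x)D\subset D_2$ be the window, and let $T$ be a large constant.

Suppose that $n|W|>T$. In the coordinates $H(x)^{-1}(z-x)$ the normalized population moment matrix is a fixed positive diagonal matrix, and the population intercept is the $K$-weighted mean of $m$. Half of the kernel mass lies beyond the hyperplane, where $m$ vanishes except on the cap. The intercept is therefore at most $1/2+C/T$. The normalized sample moments have variance at most $C/T$. For large $T$, Chebyshev's inequality gives $\check m(x;H(x))\le3/4$ with probability at least $1/2$.

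If instead $n|W|\le T$, the window is empty with probability at least $e^{-CT}$, and the estimate is then zero.

In both cases the mean squared error at $x$ is at least $c$. The points $x$ considered have volume of order $n^{-2/(d+1)}$, which proves the bound. ∎
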